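# From Batch to Transductive Online Learning Beyond Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Kakade and Kalai showed that an efficient proper agnostic batch classifier yields an efficient online classifier when the unlabeled examples are known in advance. We determine which losses obey this principle, among bounded losses on binary labels with no dominated predictions. Assuming one-way functions, and with the order of the examples known, it holds exactly for the linear losses, such as zero-one and absolute loss. For every other loss it fails, even for classes with polynomial-time exact empirical risk minimization.

A weaker principle survives. For square loss, clipped log loss and all finite prediction sets, we convert any efficient agnostic batch learner into a polynomial-time online learner with average regret $\epsilon$ after $(\lambda/\epsilon)^{O(\log(1/\epsilon))}$ rounds, where $\lambda$ is the size parameter. For the nonlinear losses among these, the exponent is optimal up to a constant factor, assuming one-way functions. If only the set of examples is known, the exponent $\mathrm{poly}(1/\epsilon)$ suffices for every loss we consider.

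## 1 Introduction

A long line of work suggests that a problem that can be solved on independent samples can also be solved on an arbitrary sequence. Kakade and Kalai [11] made this precise for classification in the transductive model [2], where the learner sees the unlabeled examples in advance. Their algorithm "hallucinates" random labels for these examples and passes them, with the real data, to a batch learner. The unlabeled data matter: without them, Blum [4] had separated efficient batch and online learning in the realizable setting.

Random labels are harmless in classification because they favor no prediction. For other losses they are not. Under square loss they pull a regression toward $1/2$, and if abstaining is allowed they reward abstention. Cesa-Bianchi and Shamir [6] and Rakhlin, Shamir and Sridharan [16] handle convex losses by linearizing them, so their batch algorithm must optimize *linear* objectives over the class. Oracle-efficient smoothed learning [3] similarly permits negative weights. These results do not say what can be done with an ordinary regression algorithm. General reductions for online linear optimization [12] do not help either, since their regret grows with the dimension, which here is the number of rounds.

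This paper asks what a batch learner *for the loss itself* provides. Throughout, labels are binary, losses are bounded, no prediction is dominated, and learning is agnostic. A loss is *linear* if its loss vectors lie on a line, as with zero-one, cost-sensitive and absolute loss. The *regular* losses, defined in Section 2.1, include the linear losses, square loss, clipped log loss, and every loss with finitely many predictions. Let $m(\delta)$ be the number of examples that the batch learner needs for excess loss $\delta$. The learner may be improper.

**Theorem 1.** *Fix a regular loss and let $0<\epsilon<1/2$. Given a batch learner and the sequence of unlabeled examples, algorithm $A_1$ has expected regret at most $\epsilon n$ whenever*
$$n\ge (m/\epsilon)^{O(\log(1/\epsilon))},$$
*where $m=m(\delta)$ and $\delta=\Theta(\epsilon/\log(1/\epsilon))$. For a linear loss, $n\ge\mathrm{poly}(m/\epsilon)$ suffices.*

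The next theorem is for the exact model of [11], where neither the order nor the multiplicities are known.

**Theorem 2.** *Fix any loss and let $0<\epsilon<1/2$. Given a batch learner and only the set of unlabeled examples, algorithm $A_2$ has expected regret at most $\epsilon n$ whenever $n\ge(m/\epsilon)^{O(\epsilon^{-6})}$, where $m=m(\delta)$ and $\delta=\Theta(\epsilon^{11})$.*

Both algorithms use $n\cdot\mathrm{poly}(m,1/\epsilon,\log n)$ steps and calls to the batch learner. Only the number of rounds they need is superpolynomial. This cost cannot be removed.

**Theorem 3.** *Assume that one-way functions exist, and fix a nonlinear loss. There are a constant $\beta>0$ and a family of classes, with size parameter $\lambda$, such that:*

1. *Exact empirical risk minimization takes polynomial time, and the family is efficiently and properly batch learnable.*
2. *Fix an integer $K\ge1$, an efficiently computable horizon $n$ with $\lambda\le n\le\lambda^K$, and a polynomial-time online learner that is given the unlabeled sequence. For infinitely many $\lambda$, the learner has expected loss at least $\beta^Kn$ on some sequence on which a member of the class has loss zero.*

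Consequently, under one-way functions and with known order, *efficient batch learning implies efficient transductive online learning if and only if the loss is linear*. For a nonlinear regular loss, the worst-case horizon needed for a small constant average regret $\epsilon$ is $\lambda^{\Theta(\log(1/\epsilon))}$. With unlimited computation, $\mathrm{poly}(\lambda,1/\epsilon)$ rounds suffice for our classes. In particular, the linear oracle of [6] cannot be replaced by least squares.

Earlier lower bounds restrict the learner to an oracle [1, 10, 18]. The closest is due to Wu [18], who shows that polynomially many calls to a linear oracle cannot improve on square-root regret for realizable transductive classification. That bound is compatible with efficient learnability. Theorem 3 rules out efficient learnability, and it applies to all polynomial-time learners.

Section 2 defines the models. Section 3 shows how to extract prices for future examples from a batch learner, which settles the linear case. Section 4 proves Theorems 1 and 2, Section 5 proves Theorem 3, and Section 6 lists open problems.

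## 2 Models and definitions

Let $\mathcal Y=\{-,+\}$. We identify a prediction $a$ with its vector of losses, so that $a(y)$ is its loss on label $y$. A *loss* is a compact set $\mathcal A\subseteq[0,1]^{\mathcal Y}$ of at least two predictions, none of them dominated. This means that if $a\in\mathcal A$, $a'\in\mathrm{conv}\,\mathcal A$ and $a'\le a$, then $a'=a$. For example, square loss consists of the vectors $(q^2,(1-q)^2)$ with $q\in[0,1]$. Clipped log loss restricts forecasts to $[q_0,1-q_0]$ and is rescaled. The loss is fixed, and we assume that arithmetic and two-dimensional optimization with it take polynomial time.

Subtracting a constant for each label does not change regret. So we assume that for each $y$ there is a prediction $a_y$ with $a_y(y)=0$. Put $c(y)=a_{-y}(y)>0$. Since no prediction is dominated,
$$\mathcal A\subseteq\mathrm{Box}=\{u:0\le u\le c\}.$$
The loss is *linear* if $\mathcal A$ lies on the segment from $a_-$ to $a_+$.

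Let $\mathcal F$ be a class of functions $f:\mathcal X\to\mathcal A$. A *batch learner* receives $m(\delta)$ independent examples from any distribution on $\mathcal X\times\mathcal Y$. It outputs a hypothesis whose expected loss is within $\delta$ of the best in $\mathcal F$. It is *proper* if the hypothesis belongs to $\mathcal F$.

In the online model, a sequence $(x_1,y_1),\dots,(x_n,y_n)$ is fixed in advance. The learner is given $n$ and either the sequence $x_1,\dots,x_n$ or only the set $\Sigma$ of its elements. In round $t$ it sees $x_t$, makes a possibly random prediction $\hat a_t$, and then sees $y_t$. Its regret is
$$\sum_t\hat a_t(y_t)-\inf_{f\in\mathcal F}\sum_tf(x_t)(y_t).$$

In a family of classes, each class has a size parameter $\lambda$, and learners are told which class they face. A batch learner is *efficient* if training and evaluation take time $\mathrm{poly}(\lambda,1/\delta)$. An online learner is *efficient* if it takes time $\mathrm{poly}(\lambda,n,1/\epsilon)$ and has expected regret at most $\epsilon n$ for all $n\ge\mathrm{poly}(\lambda,1/\epsilon)$.

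### 2.1 Regular losses

For a nonnegative vector $\mu$, let $H(\mu)=\min_{a\in\mathcal A}\langle a,\mu\rangle$. The *shortfall* of $u\in\mathrm{Box}$ is
$$s(u)=\max_p\,\big[H(p)-\langle u,p\rangle\big],$$
where $p$ ranges over distributions on $\mathcal Y$. By the minimax theorem, there is a random prediction $\hat a$ with
$$\mathbf E[\hat a(y)]\le u(y)+s(u)\quad\text{for both }y.\tag{1}$$
We call its use *predicting from $u$*.

For $C\ge1$, a loss is *$C$-regular* if maximizers $p(u)$ can be chosen so that
$$\langle v-u,\,p(u)\rangle\le C\,\big(s(u)-s(v)\big)\quad\text{for all }u\le v\text{ in Box}.\tag{2}$$
It is *regular* if this holds for some $C$.

**Observation 1.** *A linear loss is 1-regular, with $p(u)$ equal to a constant $p^*$. Square loss is 2-regular. Clipped log loss and all finite losses are regular.*

*Proof.* On the interval of distributions where $a_-$ is optimal,
$$H(p)-\langle u,p\rangle=p(+)\big(c(+)-u(+)\big)-p(-)u(-),$$
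which is nondecreasing in $p(+)$. Symmetrically, the objective is nonincreasing where $a_+$ is optimal. For a linear loss the two intervals meet at a point $p^*$. This point is always a maximizer, so (2) holds with equality and $C=1$.

For clipped log loss and finite losses, both intervals have positive length. So we can choose maximizers with both coordinates at least some $p_0>0$. Then
$$s(u)-s(v)\ge\langle v-u,p(v)\rangle\ge p_0\langle v-u,p(u)\rangle.$$

For square loss, $H(p)=p(+)p(-)$, and the maximizer has $p(u)(+)=(1+u(-)-u(+))/2$. The gradient $-p(u)$ of $s$ is affine, so $s(u)-s(v)=\frac12\langle v-u,\,p(u)+p(v)\rangle$. $\square$

## 3 Warmup: a single scale

Our basic tool is a procedure that we call a *market*. It is a form of random playout [6, 16]. Fix $\delta\le1/2$ and put
$$m=m(\delta),\qquad M=\lceil m/\delta\rceil,\qquad B=\lceil M^2/\delta\rceil.$$

A market holds $N$ *items*, where $B$ divides $N$. Item $i$ has an instance $x_i$ and hallucinated label weights $\nu_i\ge0$ with $\|\nu_i\|_1\le1$. The user *settles* the items one at a time, in any adaptive order. To settle $i$, the user supplies $r_i\in\{0,e_-,e_+\}$. Here the unit vector $e_y$ stands for a real example with label $y$, and $0$ stands for no example.

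At the start, and after every $N/B$ settlements, the market posts a *price* in Box for each unsettled item. If $g_i$ is the price in force when $i$ is settled, the user *earns*
$$H(\nu_i)-\langle g_i,\nu_i\rangle+\langle g_i,r_i\rangle.$$
The point of the construction is that earnings are a lower bound on the loss of every $f\in\mathcal F$.

**Lemma 1.** *A market can be run with $N\cdot\mathrm{poly}(m,1/\delta,\log N)$ steps and batch calls so that, for every user and every $f\in\mathcal F$,*
$$\mathbf E[\text{total earnings}]\le\mathbf E\sum_i\langle f(x_i),r_i\rangle+10\delta N.$$

*Proof.* The market keeps weights $\mu_i\ge0$ with $\|\mu_i\|_1\le2$, starting from $\mu=\nu$. Let $P_\mu$ be the distribution that gives $(i,y)$ probability $\mu_i(y)/2N$ and otherwise gives a blank.

Draw $M$ slots independently from $P_\mu$. Train the batch learner on the first $m$ nonblank slots among the first $M-1$, or use a fixed hypothesis if there are too few. Let $\phi\in[0,1]$ be the loss on the last slot, with $\phi=0$ if that slot is blank. Define $V(\mu)=2N\,\mathbf E[\phi]$. Then
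$$\sum_iH(\mu_i)\;\le\;V(\mu)\;\le\;\sum_i\langle f(x_i),\mu_i\rangle+4\delta N.\tag{3}$$
The left side holds because the hypothesis is independent of the last slot, as in reductions from refutation to learning [13]. For the right side, by symmetry, the probability that the last slot is nonblank while fewer than $m$ others are nonblank is at most $m/M\le\delta$. Given any pattern of blanks with enough training examples, the batch guarantee applies.

The partial derivatives of $V$ are
$$G_i(y)=\sum_{j=1}^M\Big(\mathbf E[\phi\text{ with slot }j\text{ set to }(i,y)]-\mathbf E[\phi\text{ with slot }j\text{ blank}]\Big).$$
At each posting, the market estimates them by sampling. By Hoeffding's inequality, $O(M^2\delta^{-2}\log N)$ trials for each derivative give estimates with $\mathbf E\max_{i,y}|\hat G_i(y)-G_i(y)|\le\delta$. The price $g_i$ is $\hat G_i$ clipped to Box. When $i$ is settled, the market sets
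$$\mu_i(y)=\begin{cases}0&\text{if }\hat G_i(y)<0,\\ r_i(y)&\text{if }0\le\hat G_i(y)\le c(y),\\ r_i(y)+\nu_i(y)&\text{if }\hat G_i(y)>c(y).\end{cases}$$
Each coordinate moves by at most 1. Checking the three cases in each coordinate shows that, for every $a\in\mathrm{Box}$,
$$\langle g_i,r_i-\nu_i\rangle-\langle a,r_i\rangle\le\langle\hat G_i,\mu_i-\nu_i\rangle-\langle a,\mu_i\rangle.\tag{4}$$

Between postings, $P_\mu$ moves by at most $2/B$ in $\ell_1$. Along this segment, the second derivative of $\mathbf E[\phi]$ has absolute value at most $M^2(2/B)^2$. So the change in $V$ differs from its linear approximation by at most $4NM^2/B^2$. Over the $B$ phases these errors total at most $4\delta N$. Using $\hat G$ in place of $G$ adds at most $2\delta N$ in expectation.

Now sum (4) with $a=f(x_i)$, and let $\mu$ be the final weights. In expectation, the earnings minus $\sum_i\langle f(x_i),r_i\rangle$ are at most
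$$V(\nu)+\sum_i\langle\hat G_i,\mu_i-\nu_i\rangle-\sum_i\langle f(x_i),\mu_i\rangle\;\le\;V(\mu)+6\delta N-\sum_i\langle f(x_i),\mu_i\rangle\;\le\;10\delta N,$$
where we used both sides of (3). $\square$

For a linear loss, open a market on each block of $B$ rounds, with $\nu_t=p^*$. Predict from $g_t$ and settle with $e_{y_t}$. Round $t$ earns $s(g_t)+g_t(y_t)$, which covers its expected loss by (1). Hence the regret is at most $10\delta n+B$.

For a nonlinear loss, the right hallucination $p(g_t)$ depends on the price, and the price depends on the hallucination. With square loss and fair random labels, the earnings fall short of $s(g_t)+g_t(y_t)$ by $(g_t(+)-g_t(-))^2/4$, which can be a constant.

## 4 General setting

### 4.1 Known order

We break this circle by working at several time scales. A market on a long block quotes prices well ahead of time, and those prices determine the hallucinations on shorter blocks. (Corrections at several scales also appear in the preview model of Livni and Singla [15].) Fix a $C$-regular loss and a number of levels $K$. Put $\theta=1-1/C$ and $\eta_k=\theta^{K-k}/C$, with $0^0=1$.

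**Transductive online algorithm $A_1$:**

- Blocks: Cut the rounds into level-1 blocks of length $B^K$, predicting arbitrarily on the remainder. For $k<K$, cut each level-$k$ block into $B$ equal blocks of level $k+1$.
- Markets: When a level-$k$ block begins, open a market whose items are its rounds, with $\nu_t=\eta_k\,p(u_t^{k-1})$. Here $g_t^k$ is the level-$k$ price of round $t$, $u_t^0=0$, and $u_t^k=\max(u_t^{k-1},g_t^k)$ coordinatewise. Longer blocks are opened first.
- Prediction: In round $t$, predict from $u_t^K$.
- Update: Settle $t$ with $e_{y_t}$ in one market that maximizes $g_t^k(y_t)$, and with $0$ in the other $K-1$.

A level-$k$ market reprices only at the boundaries of its $B$ sub-blocks. So $u_t^{k-1}$ is already fixed when the level-$k$ block containing $t$ begins, and the algorithm is well defined.

**Lemma 2.** *The $K$ settlements in round $t$ earn at least $u_t^K(y_t)+s(u_t^K)-\theta^K$.*

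*Proof.* Drop the index $t$, and write $s_k=s(u^k)$ and $p_k=p(u^{k-1})$. The real example earns $u^K(y)$. Since $g^k\le u^k$, the hallucination at level $k$ earns at least
$$\begin{aligned}\eta_k\big(H(p_k)-\langle u^k,p_k\rangle\big)&=\eta_k\big(s_{k-1}-\langle u^k-u^{k-1},p_k\rangle\big)\\&\ge\eta_k\big(Cs_k-(C-1)s_{k-1}\big)\\&=\theta^{K-k}s_k-\theta^{K-k+1}s_{k-1},\end{aligned}$$
where the inequality is (2). The sum telescopes to $s_K-\theta^Ks_0$, and $s_0\le1$. $\square$

*Proof of Theorem 1.* Each real example goes to just one market, and the markets hold at most $Kn$ items in all. By (1) and Lemmas 1 and 2, the expected regret is at most
$$(\theta^K+10K\delta)\,n+B^K.$$
Take $K=\lceil C\ln(3/\epsilon)\rceil$, $\delta=\epsilon/30K$ and $n\ge3B^K/\epsilon$. For a linear loss, $\theta=0$ and one level suffices. $\square$

### 4.2 Unknown order

Without the order there are no blocks. Instead, we open smaller markets on the items whose prices have become too low. Assume that $1/\epsilon$ is an integer. Let $\Pi$ be the set of $Q=1+1/\epsilon$ distributions with $p(+)\in\{0,\epsilon,\dots,1\}$. Put
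$$R=\epsilon^{-3},\qquad\eta=\frac{\epsilon}{RQ},\qquad K=\frac1{\eta\epsilon},\qquad\delta=\frac{\epsilon}{KRQ},\qquad N_k=B^{2(K-k)+1}.$$

**Transductive online algorithm $A_2$:**

- Preprocessing: For each $x\in\Sigma$, $j\le R$ and $p\in\Pi$, create a *claim* $(x,j,p)$ with instance $x$ and weights $\eta p$. Group the claims into level-1 markets of size $N_1$, and discard the remainder.
- Maintenance, before each round: While some unsettled claim has a price with $\langle g,p\rangle<H(p)-\epsilon$, *cash* it by settling it with $0$. When cashing under one price list of a level-$k$ market ends, group the claims cashed under that list into level-$(k+1)$ markets of size $N_{k+1}$, and discard the remainder. Claims cashed at level $K$ are *retired* instead.
- On the $j$th visit to $x$, for $j\le R$: The round is *good* if all $Q$ claims $(x,j,p)$ are currently unsettled items. In that case, predict from the coordinatewise maximum $u_t$ of their prices, and settle with $e_{y_t}$ one claim whose price attains $u_t(y_t)$. Otherwise predict arbitrarily.
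- On later visits to $x$: Use exponential weights, run separately for each $x$, over $Q$ predictions, one optimal for each $p\in\Pi$.

*Proof of Theorem 2.* Consider the later visits first. They involve at most $n/R$ instances. On $T$ such visits to one instance, exponential weights has regret $O(\sqrt{T\log Q})$ [5], and restricting to $\Pi$ costs at most $\epsilon T$. By Cauchy–Schwarz, the total is $\epsilon n+O(n\sqrt{(\log Q)/R})=O(\epsilon n)$.

In a good round, $H(p)-\langle u_t,p\rangle\le\epsilon$ for all $p\in\Pi$. This expression is 2-Lipschitz in $p(+)$, so $s(u_t)\le2\epsilon$. Every other early visit can be charged to its own retired or discarded claim. So, in expectation, the loss on early visits is at most
$$\sum_{t\text{ good}}u_t(y_t)+2\epsilon n+\#\text{retired}+\#\text{discarded}.$$

For the analysis, settle all remaining items with $0$ at the end. Each cashing earns at least $\eta\epsilon$, so a retired claim has earned at least 1. Each claim is settled at most once in any other way, and its hallucination then earns at least $-\eta$. There are at most $nRQ$ claims. Hence the total earnings are at least
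$$\sum_{t\text{ good}}u_t(y_t)+\#\text{retired}-\epsilon n.$$

The markets hold at most $KnRQ=\epsilon n/\delta$ items in all. Apply Lemma 1 to each market, conditionally on the history when it opens. The expected earnings then exceed the loss of any $f$ on early visits by at most $10\epsilon n$.

Finally, a level-$k$ market posts at most $B$ lists, so it discards at most $BN_{k+1}\le\delta N_k$ claims. Thus $\#\text{discarded}\le N_1+\epsilon n$. The regret is $O(\epsilon n)+N_1$, and $K=O(\epsilon^{-6})$. Rescaling $\epsilon$ gives the theorem. $\square$

**Remark 1.** For square loss, both theorems extend to labels in $[0,1]$. Replace each label by a random bit with that mean. This preserves the expected regret against each $f$.

## 5 Hardness for nonlinear losses

As in Blum's construction [4], we use keys that reveal the past but not the future. Blum writes the keys into the instances, where a transductive learner could read them. We hide them in the labels at $K$ scales, so that data on which a function does unusually well disclose the key needed to match it.

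We use three known results.

**Prefix keys** [8, 4]. One-way functions give a length-doubling pseudorandom generator. Use it to expand a $\kappa$-bit seed down a binary tree with leaves $0,\dots,N-1$, and let $z_\tau\in\mathcal Y$ be the first bit at leaf $\tau$. A *key for time $\tau$* consists of $\tau$ and one $\kappa$-bit string for each maximal subtree whose leaves all precede $\tau$. Any such list of strings determines $z_{\tau'}$ for $\tau'<\tau$. It also determines a *derived* key for each time $\tau'\le\tau$, and derivations compose. For a random seed, no polynomial-time algorithm predicts $z_\tau$ from the key for time $\tau$ with nonnegligible advantage.

**Two-source extractors** (Li [14, Theorem 1.3], building on [7]). There is a constant $C_0$ such that, for $e\ge\log^{C_0}\ell$, some polynomial-time function $\mathrm{Ext}$ of two $\ell$-bit strings outputs $e^{\Omega(1)}$ bits with the following property. If $X$ and $Y$ are independent with min-entropy at least $e$, then $(\mathrm{Ext}(X,Y),Y)$ is within total variation distance $\ell^{-\Omega(1)}$ of $(\text{uniform},Y)$.

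**List decoding** [17, 9]. Given $U$ distinct points of $\mathbb F\times\mathbb F$, whose first coordinates may repeat, one can list in time $\mathrm{poly}(U,|\mathbb F|)$ all polynomials of degree at most $d$ that pass through more than $\sqrt{dU}$ of them.

### 5.1 The class

Fix a prediction $a_\circ$ off the segment from $a_-$ to $a_+$. It is not dominated, so $a_\circ(+)/c(+)+a_\circ(-)/c(-)<1$. Hence some mixture of $a_-$ and $a_+$ is strictly worse than $a_\circ$ on both labels. Give the symbols $+,-,*$ the scores
$$\mathrm{score}(\pm,y)=a_\circ(y)-a_\pm(y),\qquad\mathrm{score}(*,y)=1.$$
By perturbing that mixture slightly, we obtain constants $b$, $\rho>0$ and $0<\gamma\le1/4$, and a map $\mathrm{Sym}:\{0,1\}^b\to\{+,-,*\}$, with two properties. On a uniform input, Sym outputs $*$ with probability $\rho$. Its expected score is at most $-4\gamma$ for each $y$.

There is one class for each $K\ge1$ and each power of two $\kappa\ge2^{c_0K}$, where $c_0$ is a large constant depending on the loss. Put $R=\kappa^5$ and $\lambda=R^K$.

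**Instances.** An instance is $x=(v,r_1,\dots,r_K)$, with $v\in\mathbb F_\lambda^K$ and $r_k\in\{0,1\}^b$. Number the $N$ instances lexicographically, and note that $\log N=O(\log^3\kappa)$. The prefixes of $v$ are the *nodes* of a $\lambda$-ary tree of depth $K$. We identify a node $A$ with its interval of instances, which begins at $\mathrm{start}(A)$.

**Shares.** Let $J$ have depth $k\ge1$. A *share* $\sigma\in\mathbb F_\lambda$ gives each $x\in J$ the symbol
$$\mathrm{Sym}\big(\mathrm{Ext}(\sigma,v)\oplus r_k\big).$$
Here $\sigma$ is padded to $\ell=K\log\lambda$ bits, $e=\log\kappa$, and the output is cut to $b$ bits. For large $c_0$, the extractor exists and has error below $\gamma/2$. For a function $g$ on $J$, let $\sigma\triangleright g$ equal $a_\pm$ where the symbol is $\pm$, and equal $g$ where the symbol is $*$.

A key $\omega$ for time $\tau$ prescribes shares as follows. If $\mathrm{start}(A)\le\tau$, write the derived key for time $\mathrm{start}(A)$ into the coefficients of a polynomial $P_A$ over $\mathbb F_\lambda$ of degree less than $\kappa^2$. Each child $J$ of $A$ is indexed by a field element, and it gets the share $P_A(J)$.

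If all of $A$ precedes $\tau$, then $\omega$ also defines the *honest* function $f_A$. At depth $K$, it is $f_A(x)=a_{z_x}$. At smaller depths, it equals $P_A(J)\triangleright f_J$ on each child $J$.

**Hypotheses.** The honest functions will be hard to predict. We add further functions so that exact minimization becomes easy. All functions take values in $\{a_-,a_\circ,a_+\}$.

A *table* equals $a_\circ$ on all but at most $\kappa^2$ instances. Given families $\mathcal G_J$ for the children of $A$, a function on $A$ is *narrow over* $(\mathcal G_J)$ if it has the form $\sigma_J\triangleright g_J$ on at most $R$ children, with $\sigma_J$ arbitrary and $g_J\in\mathcal G_J$, and is a table on each other child.

We define families $\mathcal C_A$ and $\mathcal P_A(\omega)$, where $\omega$ is a key for time $\tau$. At depth $K$, both contain all functions. At smaller depths:

- $\mathcal C_A$ consists of the functions narrow over $(\mathcal C_J)$.
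- $\mathcal P_A(\omega)$ consists of the functions narrow over $(\mathcal P_J(\omega))$, together with the *wide* functions.
- A wide function has a *pivot* child $I$ with $\mathrm{start}(I)\le\tau$. It equals $P_A(J)\triangleright g_J$ on every child $J$, where $g_J=f_J$ before the pivot, $g_I\in\mathcal P_I(\omega)$, and $g_J\in\mathcal C_J$ after the pivot.

The class is $\mathcal F=\bigcup_\omega\mathcal P_{\mathrm{root}}(\omega)$. Two facts follow by induction from the bottom of the tree. If $\omega'$ is derived from $\omega$, then $\mathcal C_A\subseteq\mathcal P_A(\omega')\subseteq\mathcal P_A(\omega)$. If $A$ precedes $\tau$, then $f_A\in\mathcal P_A(\omega)$, with the last child as pivot.

A member of $\mathcal C_A$ expands at most $2R^K=2\lambda$ nodes, each with at most $\lambda$ tables, so it takes $O(\lambda^2\kappa^3)$ bits to describe. A member of $\mathcal F$ uses one key and at most $2\lambda$ nodes of type $\mathcal P$, each with at most $\lambda$ tables or children of type $\mathcal C$. So it takes $O(\lambda^5)$ bits, and it can be evaluated in time $\mathrm{poly}(\lambda)$.

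### 5.2 Efficient batch algorithm

For a multiset $Z$ of examples, let
$$\mathrm{gain}(g,Z)=\sum_{(x,y)\in Z}\big(a_\circ(y)-g(x)(y)\big).$$
Minimizing loss is the same as maximizing gain. Write $Z_J$ for the examples in $J$, and $Z_J^\sigma$ for those among them to which $\sigma$ gives the symbol $*$. The gain of $\sigma\triangleright g$ on $Z_J$ is $\mathrm{gain}(g,Z_J^\sigma)$ plus a term that does not depend on $g$.

Rank the distinct instances of $Z_J$ by decreasing multiplicity $w_1\ge w_2\ge\cdots$. Here and below, ties are broken in a fixed way. Let $\psi_i(\sigma)$ be the average score, under $\sigma$, of the examples at the $i$th instance, and let $W_J=\sum_{i>\kappa^2}w_i$.

- A share $\sigma$ is *plausible* at $J$ if $\sum_{i\le j}\psi_i(\sigma)\ge-\gamma j$ for some rank $j\ge\kappa^2$.
- Rank the children of $A$ by decreasing $W_J$. A polynomial $P$ of degree less than $\kappa^2$ is *plausible* at $A$ if, for some rank $j\ge R$, the share $P(J)$ is plausible at $J$ for at least $\gamma j/2$ of the first $j$ children.

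**Lemma 3.** *For any data $Z$, each node has at most $\kappa^2$ plausible shares and at most $\kappa^3$ plausible polynomials. They can be listed in time $\mathrm{poly}(\lambda,|Z|)$.*

*Proof.* Fix a rank $j'\ge\kappa^2$. Suppose that $\kappa$ shares satisfy $\sum_{i\le j'}\psi_i(\sigma)\ge-3\gamma j'$. Draw $\sigma$ uniformly from them, and draw $x$ uniformly from the first $j'$ instances. Since $2^{bK}\le\kappa$, both $\sigma$ and $v$ have min-entropy at least $\log\kappa$. So $(\mathrm{Ext}(\sigma,v),x)$ is at distance less than $\gamma/2$ from $(\text{uniform},x)$. Scores lie in $[-1,1]$, so the mean score is below $-4\gamma+\gamma$, a contradiction.

There is a set of $O(\log N)$ ranks $j'\ge\kappa^2$ such that every rank $j\ge\kappa^2$ lies in some $[j',(1+\gamma)j']$. If $j$ witnesses plausibility, the sum up to $j'$ is at least $-\gamma j-\gamma j'\ge-3\gamma j'$. Hence there are $O(\kappa\log N)\le\kappa^2$ plausible shares. We find them by trying all $\lambda$ shares.

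A polynomial with witness $j$ passes through at least $\gamma j/2$ of at most $j\kappa^2$ known points $(J,\sigma)$. Since $j\ge\kappa^5$, we have $\gamma j/2>\sqrt{\kappa^2\cdot j\kappa^2}$, so list decoding finds it.

To count these polynomials, consider witnesses in $[j',2j')$, where $j'\ge R$. They involve at most $2j'\kappa^2$ points. Two polynomials share fewer than $\kappa^2$ points. So $h=\lfloor8\kappa^2/\gamma\rfloor+1$ of them would cover at least
$$h\gamma j'/2-h^2\kappa^2/2\ge h\gamma j'/4>2j'\kappa^2$$
points, which is impossible. Summing over $O(\log\lambda)$ such ranges gives at most $\kappa^3$ polynomials. $\square$

The next lemma shows that implausible shares and polynomials are never needed.

**Lemma 4.** *(a) If $\sigma$ is implausible at $J$, then some table gains at least as much on $Z_J$ as any $\sigma\triangleright g$.*

*(b) Suppose $P$ is implausible at $A$, and a function has the form $P(J)\triangleright g_J$ on every child $J$. Then it can be replaced by tables on all but at most $R$ children without lowering its gain.*

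*Proof.* We use the following fact twice. Let $w_1\ge w_2\ge\cdots\ge0$, and suppose that $\xi_1+\dots+\xi_j<0$ for every index $j\ge T$. Then some $j^*<T$ has $\sum_{i>j^*}w_i\xi_i\le0$. To see this, let $j^*\ge0$ maximize the partial sum of the $\xi_i$. All partial sums starting at $j^*+1$ are then nonpositive, and summation by parts gives the claim.

Let $t_J$ be the best gain of a table on $Z_J$. For (a), apply the fact with $\xi_i=\psi_i(\sigma)+\gamma$ and $T=\kappa^2$. The first $j^*$ instances contribute at most $t_J$, and each later one contributes at most $w_i\psi_i(\sigma)$. Therefore
$$\mathrm{gain}(\sigma\triangleright g,Z_J)\le t_J-\gamma W_J.\tag{5}$$

For (b), note that every function gains at most $t_J+W_J$ on $Z_J$. Put $\xi_J=1$ if $P(J)$ is plausible, and $\xi_J=-\gamma$ otherwise. By (5), the gain on $J$ is at most $t_J+\xi_JW_J$ in both cases. Since $P$ is implausible, the partial sums of the $\xi_J$ are negative from rank $R$ on. Apply the fact with weights $W_J$, and use the best tables after rank $j^*$. $\square$

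We now define a list of keys $\mathcal K(A,Z)$ for data $Z$ in $A$. At depth $K$ it is empty. At smaller depths it contains:

- the keys for time $\mathrm{start}(A)$ encoded by the plausible polynomials at $A$;
- the lists $\mathcal K(J,Z_J^\sigma)$, for each child $J$ and each $\sigma$ that is either plausible at $J$ or equal to $P(J)$ for a plausible $P$.

Every key in this list has time at least $\mathrm{start}(A)$. By Lemma 3, fewer than $R$ shares are tried for each child. So each example takes part in at most $2R^K=2\lambda$ calls, and the list is computed in time $\mathrm{poly}(\lambda,|Z|)$. The exponent does not depend on $K$.

**Lemma 5.** *Let $g\in\mathcal P_A(\omega)$. Then the gain of $g$ on $Z$ is matched or exceeded either (i) in $\mathcal C_A$, or (ii) in $\mathcal P_A(\omega')$ for some $\omega'\in\mathcal K(A,Z)$ derived from $\omega$.*

*Proof.* We use induction from depth $K$, where (i) holds.

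Suppose $g$ is narrow. By Lemma 4(a), replace each child that has an implausible share by a table. Apply the induction hypothesis to each remaining $g_J$, with data $Z_J^{\sigma_J}$. If all of them give (i), we obtain (i). Otherwise let $\omega'$ be the latest key they give. All these keys are derived from $\omega$, and so they are all derived from $\omega'$. The improved function is then narrow over $(\mathcal P_J(\omega'))$, which gives (ii).

Suppose $g$ is wide and $P_A$ is implausible. Every $g_J$ lies in $\mathcal P_J(\omega)$. So Lemma 4(b) turns $g$ into a narrow member of $\mathcal P_A(\omega)$, and the previous case applies.

Finally, suppose $g$ is wide with pivot $I$, and $P_A$ is plausible. Apply the induction hypothesis to $g_J$, with data $Z_J^{P_A(J)}$, for each child $J$ up to and including $I$. There are two possibilities.

- If (i) holds for all of them, let $\omega'$ be the key encoded by $P_A$. Use the matching members of $\mathcal C_J$, and take the first child as pivot.
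- Otherwise let $I'$ be the last child for which (i) fails, and let $\omega'$ be the key it gives. Its time is at least $\mathrm{start}(I')$, so it determines $P_A$ and the honest functions before $I'$. Keep those functions. Use the matching member of $\mathcal P_{I'}(\omega')$ on $I'$, and the matching members of $\mathcal C_J$ afterwards.

Either way we obtain a wide member of $\mathcal P_A(\omega')$, with $\omega'\in\mathcal K(A,Z)$, whose gain is at least that of $g$. $\square$

*Proof of Theorem 3.* By Lemma 5, some empirical minimizer lies in $\mathcal P_{\mathrm{root}}(\omega)$, where $\omega$ is in $\mathcal K(\mathrm{root},Z)$ or is the empty key for time 0. For each such $\omega$, we optimize over $\mathcal C_A$ and $\mathcal P_A(\omega)$ recursively.

To find the best narrow function, compare on each child the best table with the best $\sigma\triangleright g$ over plausible $\sigma$. This suffices by Lemma 4(a). Keep the largest positive improvements, up to $R$ of them. To find the best wide function, try each allowed pivot. At most $\kappa^2+1\le R$ shares are tried for each child, so the time is again $\mathrm{poly}(\lambda,|Z|)$. Since $\log|\mathcal F|=O(\lambda^5)$, empirical risk minimization is a proper batch learner with $m(\delta)=O(\lambda^5/\delta^2)$. This proves part 1.

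For part 2, fix $K$ and let $\kappa$ grow. Choose a random seed, which is a key for time $N$. Present the first $n$ instances in order, with labels defined by $f_{\mathrm{root}}(x)=a_{y_x}$. The function $f_{\mathrm{root}}\in\mathcal F$ has loss zero.

Call $x$ *open* if all $K$ shares on its path give it the symbol $*$. In that case $y_x=z_x$. Because of the shifts $r_k$, exactly a $\rho^K$ fraction of each depth-$K$ node is open. Such a node has $2^{bK}\le n$ instances, so at least $\rho^Kn/2$ rounds are open.

The key for time $\tau$ determines all earlier labels and all shares on the path of $\tau$. So, given this key for a random $\tau<n$, we can simulate the learner up to round $\tau$ and test whether $\tau$ is open. This takes time $\mathrm{poly}(\kappa)$, since $K$ is fixed. If $\tau$ is open, guess that $z_\tau$ is the label on which the learner's prediction has the smaller loss. Otherwise guess at random.

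This guess has negligible advantage. So in expectation it is wrong on a $1/2-o(1)$ fraction of the open rounds. Each such round costs the learner at least $h_0=H(\frac12,\frac12)>0$. For large $\kappa$, the expected loss is therefore at least $h_0\rho^Kn/5$, and the same holds for some fixed seed. Take $\beta=h_0\rho/5$. $\square$

**Remark 2.** Part 2 also holds when only $\Sigma$ is given, since the learner then has less information. For square loss, the hard class can be taken to use only the forecasts $0$, $1/2$ and $1$.

## 6 Conclusions and open problems

Among the losses considered here, and assuming one-way functions, the polynomial conversion from batch to transductive online learning exists only for linear losses. For square loss and the other nonlinear regular losses, a polynomial-time conversion still exists. In the worst case, however, each constant-factor reduction in average regret multiplies the horizon by a polynomial in the size parameter.

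Three questions remain. First, when the order is unknown, the best exponent for square loss lies between $\Omega(\log(1/\epsilon))$ and $O(\epsilon^{-6})$, and we do not know whether the order helps. Second, our online algorithms are improper, whereas the algorithm of [11] preserves properness. Third, we have not classified losses with more than two labels or with dominated predictions.
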